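# Limits of asymptotic Bayes optimality under sparsity for private multiple testing rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frommlet and Bogdan showed that FDR controlling rules can be asymptotically Bayes optimal under sparsity (ABOS) when the sample size $n$ grows only logarithmically with the number of tests $m$. We determine how far this result can be strengthened by requiring that the list of rejections also protect the $n$ participants. We use their normal two groups model with known variance, misclassification loss, and a fixed bounded positive effect density, continuous except for a possible jump at zero. The proportion of signals $p$ tends to zero, $\log(1/p)/n$ has a finite limit, and $mp$ stays away from zero. For any fixed order and budget, a Rényi differentially private rule can be ABOS if and only if $mp=o\big(n^{3/2}\sqrt{\log(n/p^2)}\big)$. If $mp/n^2\to\infty$, no such rule is asymptotically better than rejecting nothing. For $(\varepsilon,n^{-A})$-differential privacy with $A>2$, the threshold is located up to a factor $\log n$. When privacy is measured by mutual information and $mp/n^2$ is negligible relative to the budget, we obtain the minimal risk with its exact constant.

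**Keywords and phrases:** Asymptotic optimality, Bayes risk, differential privacy, lower bound, multiple testing, two groups model.

## 1. Introduction

A multiple testing rule is called ABOS if, when signals are sparse, its Bayes risk is asymptotically equal to the risk $R_{opt}$ of the oracle which knows the distribution of the effects. The notion was introduced in [3], where it was established for the Benjamini–Hochberg procedure (BH, [2]). Rates of convergence were given in [21]. Recent work treats other step-down procedures [16] and dependent statistics [17].

Frommlet and Bogdan [15] studied a version of the problem in which the effect distribution is fixed and each of the $m$ tests uses $n$ observations. For a proportion of signals $p=m^{-\beta}$, $\beta\in(0,1]$, they proved that BH at level $\alpha\propto n^{-1/2}$ is ABOS for sample sizes ranging from a multiple of $\log m$ to any power of $m$. They also showed that the oracle threshold can be moved within a certain margin without losing optimality.

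We ask whether this margin can be used to give the rules a further property. The motivating examples of [15] are microarray experiments and genome wide association studies, where all tests are computed from the same $n$ individuals. Summary statistics from genetic studies can reveal who took part [19]. One would therefore like an ABOS rule whose output is differentially private.

Let $k=mp$ be the expected number of signals. Private FDR controlling procedures were proposed in [14] and [24]. They select hypotheses one at a time and pay for each selection. On the scale of the sample means, this requires noise of order at least $\sqrt k/n$, which is small relative to the oracle threshold only if $k$ is at most $n$, up to a logarithmic factor. The closest lower bound is due to Steinke and Ullman [23]. They showed that private approximate selection of the $k$ largest of $m\gg k$ Bernoulli means requires $n$ of order $\sqrt k\log m$. Their bound uses a specially chosen Beta prior and does not transfer to the two groups model. Support recovery under the more restrictive local form of privacy is studied in [7]. To our knowledge, none of this work determines when the oracle risk can be attained.

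Our results are simplest to describe for $p=m^{-\beta}$ and $n\propto m^\gamma$. Under the assumptions of Section 2.2 and Rényi privacy with fixed parameters, there are three regimes.

- If $\gamma\ge\frac23(1-\beta)$, a private rule which knows neither $\beta$ nor the effect distribution is ABOS.
- If $\frac12(1-\beta)\le\gamma<\frac23(1-\beta)$, the smallest private risk is of order $k^2/n^2$, which is much larger than $R_{opt}$.
- If $\gamma<\frac12(1-\beta)$, no private rule improves asymptotically on rejecting nothing.

The last conclusion also holds for $n\propto\log m$ and every $\beta<1$. All lower bounds apply to rules which know $p$ and the effect distribution.

The exponent $2/3$ comes from the fixed effect density of [15]. Suppose that decisions are randomized in a window of width $b$ above the threshold. About $kb$ signals fall in this window, and one participant moves each of them by about $1/(nb)$ window widths. The information released about that participant is then of order $kb/(nb)^2$. Keeping it bounded requires $b\gtrsim k/n^2$, whereas ABOS requires $b$ to be small relative to a threshold of size roughly $n^{-1/2}$.

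The lower bound belongs to the family of fingerprinting and score arguments [6, 8, 13, 23]. It uses mutual information in the manner of [1, 22]. Our version bounds the Fisher information of the average power function, which gives the exact constant. The private rule draws on three known ideas: paying only for statistics near a threshold [5, 9], testing stability before release [11], and randomizing with doubly exponential tails [4, 10].

Section 2 introduces the model and gives the minimal risk under an information constraint. Section 3 treats differential privacy, and Section 4 discusses open questions. The longer proofs are in the Appendix.

## 2. Bayes risk of multiple testing rules with bounded leakage

### 2.1. Statistical model

The effects $\mu_1,\dots,\mu_m$ are independent. Each equals $0$ with probability $1-p$ and is otherwise drawn from a distribution $\nu$. Participant $j\le n$ contributes the row
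$$X_j=\mu+Z_j\in\mathbb R^m,$$
where the $Z_j$ are independent standard normal vectors, independent of $\mu$. Thus the known variance has been scaled to one. We write $\bar X_i$ for the mean of column $i$.

A rule is a possibly randomized map from the data to $Y\in\{0,1\}^m$, where $Y_i=1$ means that $H_{0i}:\mu_i=0$ is rejected. Its risk $R$ is the expected number of wrong decisions. Rejecting nothing has risk $k=mp$.

### 2.2. Asymptotic framework and the Bayes oracle

All limits are taken as $m\to\infty$.

**Assumption (A):** $p\to0$, $\liminf k>0$, and $-2\log p/n\to T^2$ for some $T\in[0,\infty)$.

**Assumption (B):** $\nu$ is fixed and has a bounded density $\rho$, which is positive and continuous on $\mathbb R\setminus\{0\}$ and has positive one-sided limits at $0$.

Assumption (A) implies $n\to\infty$. Assumption (B) is somewhat stronger than its counterpart in [15], but covers the normal and asymmetric Laplace examples used there. Put
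$$v=\frac n{p^2},\qquad t=\sqrt{\frac{\log v}{n}},\qquad G(x)=\nu(-x,x),\qquad \kappa=\lim_{x\downarrow T}\{\rho(x)+\rho(-x)\}.$$
Then $t\to T$ and $\sqrt n\,t\to\infty$. Theorem 2.1 of [15] gives
$$R_{opt}=(1+o(1))\,kG(t)\asymp kt. \tag{2.1}$$
In particular, $k/\sqrt n=o(R_{opt})$. A sequence of rules is ABOS if $R/R_{opt}\to1$.

### 2.3. The minimal risk under an information constraint

**Definition.** The *leakage* of a rule is the average conditional mutual information
$$\mathcal L=\frac1n\sum_{j=1}^n I(X_j;Y\mid\mu).$$

Conditioning on $\mu$ ensures that information about the population is not counted. We write $\mathcal L^\circ$ for the same quantity with $Y$ replaced by $Y^\circ=(Y_i1\{\mu_i\neq0\})_{i\le m}$. Clearly $\mathcal L^\circ\le\mathcal L$.

Let $\pi_i(u)=P(Y_i=1\mid\mu_i=u)$, and let $\pi=m^{-1}\sum_i\pi_i$ be the average power function. Then
$$R=m(1-p)\pi(0)+k\int(1-\pi)\,d\nu. \tag{2.2}$$
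A small risk requires $\pi$ to rise steeply. The following lemma shows that a steep rise forces leakage.

**Lemma 2.1.** *Every rule satisfies*
$$J:=\int\frac{\pi'(u)^2}{\pi(u)(1-\pi(u))}\,d\nu(u)\le\frac{2n^2\mathcal L^\circ}{k},$$
*where $J=0$ if $\pi$ is constant.*

*Proof.* See Appendix A. □

**Theorem 2.1.** *Suppose that Assumptions (A) and (B) hold. Let $\varepsilon=\varepsilon_m>0$ be any sequence, put $w=k/(n^2\varepsilon)$, and let $R_{\mathcal L}$ be the infimum of the risk over rules with $\mathcal L\le\varepsilon$.*

*a) If $w\to0$, then*
$$R_{\mathcal L}=(1+o(1))\left(R_{opt}+\frac{2\kappa^2k^2}{n^2\varepsilon}\right).$$

*b) If $\liminf w>0$, then $\liminf\,(R_{\mathcal L}-R_{opt})/k>0$.*

*c) If $w\to\infty$, then $R_{\mathcal L}=(1+o(1))k$.*

*The same statements hold under the weaker constraint $\mathcal L^\circ\le\varepsilon$.*

*Proof.* See Appendix B. □

**Corollary 2.1.** *Under Assumptions (A) and (B), there are ABOS rules with $\mathcal L\le\varepsilon_m$ if and only if*
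$$k=o\big(\varepsilon_m n^{3/2}\sqrt{\log v}\big).$$
*The same holds with $\mathcal L^\circ$ in place of $\mathcal L$.*

*Proof.* The condition says that $w=o(t)$. If it holds, apply a) and (2.1). If it fails, there is a subsequence on which $w/t$ is bounded away from zero and $w$ has a limit in $[0,\infty]$. Then a) or b) excludes ABOS. □

**Remark 2.1.** Once $k/(n^{3/2}\sqrt{\log v})\to\infty$, the leakage of every ABOS rule tends to infinity. This includes BH and its step-down version whenever the optimality theorem of [15] applies, even if only the list of rejections is published.

## 3. ABOS of differentially private rules

Leakage is an average under the model, whereas differential privacy concerns all data sets. Two data sets are *neighbours* if they differ in one row. Let $P_x$ denote the law of $Y$ given the data $x$. For $\lambda>1$, a rule is *$(\lambda,\varepsilon)$-Rényi private* [20] if all neighbours satisfy
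$$D_\lambda(P_x\|P_{x'}):=\frac1{\lambda-1}\log\sum_yP_x(y)^\lambda P_{x'}(y)^{1-\lambda}\le\varepsilon .$$
It is *$(\varepsilon,\delta)$-differentially private* (see [12]) if $P_x(B)\le e^\varepsilon P_{x'}(B)+\delta$ for all neighbours and all sets $B$.

We use the following standard facts [20].

- The divergence $D_\lambda$ increases with $\lambda$. It lies between the Kullback–Leibler divergence and the largest log-likelihood ratio.
- Rényi budgets add under adaptive composition and are preserved by post-processing.
- A $(\lambda,\varepsilon)$-Rényi private rule is $(\varepsilon+\log(1/\delta)/(\lambda-1),\delta)$-differentially private.

### 3.1. A private rule

The rule depends on $\lambda$, $\varepsilon$ and a truncation level $K$, but not on $p$ or $\nu$. Its decisions are randomized through the function
$$q(x)=\frac1{1+e^{g(x)}},\qquad g(x)=e^{1/(x\vee h)}-(x\vee h),\qquad h=\frac1{5\log n}.$$
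For $n\ge2$ this function satisfies
$$q(x)=q(0)\le e^{1-n^5}\quad(x\le0),\qquad 1-q(x)\le\min(1,e^{3-x})\quad(x\in\mathbb R). \tag{3.1}$$

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, if $\lambda\ge2$, $\lambda a\le h^2/100$ and $|x-x'|\le a$, then*
$$D_\lambda\big(\mathrm{Ber}(q(x))\,\|\,\mathrm{Ber}(q(x'))\big)\le C_0\lambda a^2e^{-x}1\{x>0\}.$$

*Proof.* See Appendix C. □

Let $[x]_K$ be the projection of $x$ onto $[-K,K]$, and put
$$S_i=\Big|\frac1n\sum_{j=1}^n[X_{ji}]_K\Big|.$$
Replacing one row changes each $S_i$ by at most $\Delta=2K/n$. The same is true of the order statistics $S_{(1)}\ge\dots\ge S_{(m)}$. Let $\mathcal G$ consist of the powers of two in $[1,\min(m,n^2)]$, and define
$$\alpha=\frac1{\sqrt n\log^3n},\qquad t_d=\sqrt{\frac2n\log\frac{2m}{\alpha d}},\qquad b_d=\frac1{\sqrt n}+\frac{K^3\lambda d}{n^2}\qquad(d\in\mathcal G).$$

**Step 1 (a noisy version of BH).** Add independent Laplace variables of scale $4|\mathcal G|\Delta/\varepsilon$ to $S_{(d)}$, $d\in\mathcal G$. Let $\hat d$ be the largest $d$ whose noisy value is at least $t_d+n^{-1/2}$. If there is none, put $\hat d=1$.

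**Step 2 (checking the window).** For $d=\hat d$, put $a=\Delta/b_d$ and $x_i=(S_i-t_d)/b_d-1$. Compute
$$W_l=\sum_{i=1}^me^{la-x_i}1\{x_i>-la\},\qquad r=\min\{l\in\{0,1,\dots\}:C_0\lambda a^2W_l>\varepsilon/4\}.$$

**Step 3 (release).** Draw $\tilde Y_i\sim\mathrm{Ber}(q(x_i))$ independently. Independently toss a coin with success probability $q(n^{-1/4}(r-1))$. Let $\mathcal Y$ be the set of decision vectors with at most $n^2$ rejections. On success, output $\tilde Y$ if it belongs to $\mathcal Y$, and the zero vector otherwise. On failure, output a uniformly chosen element of $\mathcal Y$.

**Theorem 3.1.** *Suppose that Assumptions (A) and (B) hold, and fix $\varepsilon>0$. There are constants $K_0$ and $C$, depending only on $\nu$, $T$ and $\varepsilon$, with the following property. If*
$$2\le\lambda\le n^{1/10},\qquad K_0\le K\le\log n,\qquad K^3\lambda k=o(n^2),$$
*then for large $m$ the rule is $(\lambda,\varepsilon)$-Rényi private, and*
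$$R\le\big(1+Ce^{-K^2/8}+o(1)\big)R_{opt}+CK^3\lambda\,\frac{k^2}{n^2}.$$

*Proof.* See Appendix C. □

### 3.2. The threshold for ABOS

**Theorem 3.2.** *Suppose that Assumptions (A) and (B) hold, and fix $\lambda>1$ and $\varepsilon>0$. Let $R_{priv}$ be the infimum of the risk over all $(\lambda,\varepsilon)$-Rényi private rules. Then*
$$R_{priv}\asymp R_{opt}+\min\Big(k,\frac{k^2}{n^2}\Big),$$
*and*
$$\frac{R_{priv}}{R_{opt}}\to1\quad\text{if and only if}\quad k=o\big(n^{3/2}\sqrt{\log v}\big). \tag{3.2}$$
*If $k/n^2\to\infty$, then $R_{priv}=(1+o(1))k$.*

**Theorem 3.3.** *Suppose that Assumptions (A) and (B) hold. Fix $\varepsilon>0$ and $A>2$, and let $\delta=n^{-A}$. There are $(\varepsilon,\delta)$-differentially private ABOS rules if $k\log n=o(n^{3/2}\sqrt{\log v})$, and only if $k=o(n^{3/2}\sqrt{\log v})$. If $k/n^2\to\infty$, every $(\varepsilon,\delta)$-differentially private rule has risk at least $(1-o(1))k$.*

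*Proof.* Both theorems are proved in Appendix D. □

**Remark 3.1.** For $p=m^{-\beta}$ and $n\propto m^\gamma$ with $\gamma>0$, Theorem 3.2 gives the three regimes of the Introduction. By Theorem 3.1, with $\lambda\ge2$ fixed, the single choice $K=\log\log n$ is ABOS whenever $k=O(n^{3/2})$. The rule therefore adapts to every $\beta$ for which private ABOS is possible.

**Remark 3.2.** At the verge of detectability, where $T>0$, condition (3.2) becomes $k=o(n^2)$. Thus a sample size $n\propto\log m$ permits ABOS under Rényi privacy exactly when the expected number of signals is $o(\log^2m)$. Without privacy, [15] allows $m^{1-\beta}$ signals for every $\beta\in(0,1]$.

## 4. Discussion

Without privacy, the sample size needed for ABOS in the model of [15] is governed by $\log(1/p)$, so more signals make the problem easier. Privacy adds a requirement in the opposite direction: $n$ must be of larger order than $k^{2/3}(\log v)^{-1/3}$. The threshold is the same for bounded average leakage and for worst-case Rényi privacy.

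Several questions remain open. We have not removed the factor $\log n$ in Theorem 3.3, and we know the exact constant in the excess risk only under the leakage constraint. The lower bounds apply to pure and concentrated differential privacy, since these imply Rényi privacy, but we do not claim that they are attained there. Finally, the rule of Section 3.1 was designed to show that the lower bound is sharp, and we have not studied its performance in small samples.

## Appendix A: Proof of Lemma 2.1

The function $\pi$ is the power function of a randomized test based on $n$ observations from $N(u,1)$. To see this, choose $i$ uniformly, use the observations as column $i$, simulate the other columns from the model, and report $Y_i$. Hence $\pi$ is smooth, and it is either constant or strictly between $0$ and $1$. We may assume the latter.

Let $\psi$ be bounded and measurable with $\psi(0)=0$, and put
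$$\xi_i=\psi(\mu_i)\big(Y_i-\pi(\mu_i)\big).$$
The vector $\xi$ is a function of $(\mu,Y^\circ)$. Differentiation of the normal likelihood gives $\pi_i'(u)=\sum_jE(Z_{ji}Y_i\mid\mu_i=u)$. Since the $Z_j$ are centred and independent of $\mu$,
$$\sum_{j=1}^nE\langle Z_j,\xi\rangle=k\int\psi\pi'\,d\nu,\qquad E\|\xi\|^2=k\int\psi^2\pi(1-\pi)\,d\nu .$$

If $Z_j$ were independent of $(\mu,Y^\circ)$, the variable $\exp(\langle Z_j,\xi\rangle-\|\xi\|^2/2)$ would have mean one. The inequality $E_Pf\le \mathrm{KL}(P\|Q)+\log E_Qe^f$ therefore yields
$$E\langle Z_j,\xi\rangle-\tfrac12E\|\xi\|^2\le I\big(Z_j;(\mu,Y^\circ)\big)=I(X_j;Y^\circ\mid\mu).$$
Averaging over $j$, we obtain
$$\frac kn\int\psi\pi'\,d\nu-\frac k2\int\psi^2\pi(1-\pi)\,d\nu\le\mathcal L^\circ .$$
Take $\psi=\pi'/\{n\pi(1-\pi)\}$ on $0<|u|\le u_0$, and $\psi=0$ elsewhere. As $u_0\to\infty$, the left side increases to $kJ/(2n^2)$. □

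## Appendix B: Proof of Theorem 2.1

In the remaining proofs, $c$ and $C$ denote positive constants whose values may change. Assumption (B) implies that $G$ is Lipschitz, that $G(T)<1$, and that $\rho$ is bounded away from zero on bounded subsets of $\mathbb R\setminus\{0\}$.

**Lower bounds.** Consider any sequence of rules with $\mathcal L^\circ\le\varepsilon$. We may assume that $R\le k$, since otherwise we can replace the rule by one which rejects nothing. By (2.2) and Lemma 2.1,
$$\pi(0)\le\frac p{1-p}\to0,\qquad J\le\frac2w.$$

We first find $s=s_m\ge0$ such that $s\to T$, $\sup_{|u|\le s}\pi(u)\to0$, and
$$R\ge(1-o(1))(R_{opt}+kM),\qquad M:=\int_{|u|>s}(1-\pi)\,d\nu. \tag{B.1}$$

If $R>R_{opt}\log v$, take $s=0$. By (2.1), this case can occur for large $m$ only when $T=0$. Then (B.1) follows from $R\ge kM$ and $R_{opt}=o(R)$.

Otherwise, (2.1) and (2.2) give $\pi(0)\le Cv^{-1/2}(\log v)^{3/2}$. Hence $\Phi^{-1}(\pi(0))\le-\sqrt{\log v}+o(1)$, where $\Phi$ is the standard normal distribution function. The Neyman–Pearson lemma, applied to the test described in Appendix A, gives
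$$\pi(u)\le\Phi\big(\Phi^{-1}(\pi(0))+\sqrt n|u|\big).$$
Take $s=t-n^{-1/2}(\log v)^{1/4}$. Then $\pi\to0$ uniformly on $[-s,s]$, and $G(s)/G(t)\to1$. Thus (B.1) follows from (2.2).

Now consider a subsequence on which $M\to0$. Let $I_+=(s,s+\sqrt M)$ and $I_-=-I_+$. Each interval has $\nu$-measure at least $c\sqrt M$, so each contains a point at which $1-\pi\le\sqrt M/c$. Since $\pi(\pm s)\to0$, the variation of $\sqrt\pi$ on each interval is at least $1-o(1)$. On $I_+$ and $I_-$, the density $\rho$ converges uniformly to two limits whose sum is $\kappa$. The Cauchy–Schwarz inequality now gives
$$\kappa-o(1)\le\int_{I_+\cup I_-}\frac{|\pi'|}{2\sqrt\pi}\,d\nu\le\frac12\sqrt{MJ}\le\sqrt{\frac M{2w}} .$$
Thus $M\ge(2\kappa^2-o(1))w$ on every subsequence on which $M\to0$.

If $w\to0$, this inequality is trivial on subsequences where $M$ stays away from zero, so it holds for the whole sequence. With (B.1), this proves the lower bound in a). If $\liminf w>0$, no subsequence can have $M\to0$, and b) follows.

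If $w\to\infty$, then $J\to0$. For every fixed $u$, the Cauchy–Schwarz inequality gives $|\sqrt{\pi(u)}-\sqrt{\pi(0)}|\le C_u\sqrt J$. Hence $\pi\to0$ pointwise, and (2.2) gives $R\ge(1-o(1))k$. Rejecting nothing attains this bound, which proves c).

**Upper bound in a).** Let $n^{-1/2}\le b\to0$ and $z_i=(|\bar X_i|-t)/b$. Given the data, reject the hypotheses independently with probabilities $\tanh^2(z_i\vee0)$.

Given $\mu$, the pairs $(X_{ji},Y_i)$ are independent over $i$. Hence $I(X_j;Y\mid\mu)=\sum_iI(X_{ji};Y_i\mid\mu_i)$. Each term can only increase if we also condition on the other entries of column $i$, because these are independent of $X_{ji}$ given $\mu_i$.

Under this conditioning, write the rejection probability as $f(Z_{ji})$. The information then equals $\mathrm{Ent}(f)+\mathrm{Ent}(1-f)$, where $\mathrm{Ent}(f)=E(f\log f)-Ef\log Ef$. We apply the Gaussian logarithmic Sobolev inequality [18],
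$$\mathrm{Ent}(f)\le2E\big[\{(\sqrt f)'\}^2\big],$$
to $f$ and $1-f$, both of which have Lipschitz square roots. Since $(\tanh')^2+(\operatorname{sech}')^2=\operatorname{sech}^2$,
$$\mathcal L\le\frac2{n^2b^2}\sum_{i=1}^mE\big[\operatorname{sech}^2(z_i)1\{z_i>0\}\big]. \tag{B.2}$$

The expected number of nulls with $z_i>0$ is at most $2m\{1-\Phi(\sqrt{\log v})\}=o(k/\sqrt n)$. For a signal, the density of $|\bar X_i|$ is bounded by $2\sup\rho$. Its value at $t+bx$ tends to $\kappa$ for every $x>0$, because $t+bx\to T$ and $\sqrt n\,t\to\infty$. As $\int_0^\infty\operatorname{sech}^2=1$, dominated convergence shows that the signals contribute $(\kappa+o(1))kb$ to the sum in (B.2).

This contribution is also the expected number of missed signals with $z_i>0$. The expected number of signals with $z_i\le0$ is $kG(t)+O(k/\sqrt n)$. Consequently,
$$\mathcal L\le(1+o(1))\frac{2\kappa k}{n^2b},\qquad R=(1+o(1))(R_{opt}+\kappa kb).$$
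For fixed $\eta>0$, choose $b=n^{-1/2}+2(1+\eta)\kappa w$. Then $\mathcal L\le\varepsilon$ for large $m$. Since $\eta$ is arbitrary, a) follows. □

## Appendix C: Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** If $x\le0$, then $x'\le h$ and the two distributions coincide. Suppose that $x>0$.

Put $\Lambda(\theta)=\log(1+e^\theta)$, $\theta=-g(x)$ and $\zeta=g(x')-g(x)$. The divergence equals
$$\frac{\Lambda(\theta+(\lambda-1)\zeta)-\Lambda(\theta)}{\lambda-1}+\Lambda(\theta-\zeta)-\Lambda(\theta).$$
In the Taylor expansion at $\theta$, the linear terms cancel. Since $\Lambda''(u)\le e^{-|u|}$, the divergence is at most
$$\tfrac12\lambda\zeta^2\exp(-|g(x)|+\lambda|\zeta|). \tag{C.1}$$

Let $y=x\vee h$ and $H=e^{1/y}$. Every $u$ between $y$ and $x'\vee h$ satisfies $|1/u-1/y|\le1/100$ and $u\ge0.99y$. By the mean value theorem,
$$|\zeta|\le a(2H/y^2+1),\qquad\text{and so}\qquad \lambda|\zeta|\le3\lambda aH/h^2\le H/2 .$$

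If $y\le1$, then (C.1) is at most $\lambda a^2(2H\log^2H+1)^2e^{1-H/2}\le C\lambda a^2$, while $e^{-x}\ge e^{-1}$. If $y>1$, then $y=x$ and $H\le e$, so (C.1) is at most $\lambda a^2(2e+1)^2e^{3e/2-x}$. □

**Proof of Theorem 3.1.** Since $k=o(n^2)$, Assumption (A) gives $\log m=\log k+\log(1/p)=O(n)$. In particular, $|\mathcal Y|\le(m+1)^{n^2}\le e^{n^4}$ for large $m$.

*Privacy.* In Step 1, the log-likelihood ratio between neighbours is at most $\varepsilon/4$. By composition, it suffices to show that Steps 2 and 3 cost at most $\varepsilon/2$ for each fixed $d$.

Let $X$ and $X'$ be neighbours. Each $x_i$ changes by at most $a$. Hence $W_l(X')\le W_{l+1}(X)$, and likewise with $X$ and $X'$ exchanged. It follows that $|r(X)-r(X')|\le1$. Also $a\le2\log n/\sqrt n$, so for large $m$ Lemma 3.1 applies with either of the step sizes $a$ and $n^{-1/4}$.

If $r(X)\ge1$, the divergence between the laws of $\tilde Y$ is at most $C_0\lambda a^2W_0(X)\le\varepsilon/4$. The divergence between the coins is at most $C_0\lambda n^{-1/2}\le\varepsilon/4$. The output is obtained from these independent variables by post-processing.

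If $r(X)=0$, then $r(X')\le1$, and both coins have success probability $q(0)$. Both output laws then have densities between $1-q(0)$ and $1+q(0)|\mathcal Y|$ relative to the uniform law on $\mathcal Y$. By (3.1), their divergence is at most $\varepsilon/2$ for large $m$. This proves privacy.

*Preliminary estimates.* Call an event *negligible* if its probability is $O(n^{-B})$ for every $B$. The loss is at most $n^2$ plus the number of signals, so its second moment is $O(n^4)$. Negligible events therefore contribute $o(R_{opt})$ to the risk.

For a sum $V$ of independent variables with values in $[0,1]$, we use the Chernoff bounds
$$P(V\ge y)\le2^{-y}\quad(y\ge6EV),\qquad P(V\le EV/2)\le e^{-EV/8}.$$

Let $\varphi(u)=E[u+Z]_K$, where $Z$ is standard normal, and take $K_0\ge4(T+2)$. The function $\varphi$ is odd and increasing, and
$$\varphi'(u)\ge c_K:=1-2e^{-K^2/8}\ge\tfrac12\qquad(|u|\le K/2).$$
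In particular, $\varphi(K/2)\ge\varphi(2T+4)\ge T+2$.

The truncated column mean is an $n^{-1/2}$-Lipschitz function of the noise. Given $\mu_i=u$, it is therefore sub-Gaussian about $\varphi(u)$ with variance parameter $1/n$. Thus
$$P(S_i\ge t_d\mid\mu_i=0)\le\alpha d/m, \tag{C.2}$$
and, for $b\ge n^{-1/2}$,
$$E\big(\exp\{|S_i-|\varphi(u)||/b\}\mid\mu_i=u\big)\le2\sqrt e.$$

Let $0\le y\le T+1$ and $n^{-1/2}\le b\le1$. A change of variables on $|u|\le K/2$ gives
$$\int\exp\{-||\varphi(u)|-y|/b\}\,d\nu(u)\le8b\sup\rho+e^{-1/b}\le Cb.$$
Combining the last two bounds, we obtain
$$E\big(e^{-|S_i-y|/b}\mid\mu_i\ne0\big)\le Cb, \tag{C.3}$$
$$E\big(\min\{1,e^{3-(S_i-y)/b}\}\mid\mu_i\ne0\big)\le G(y/c_K)+Cb. \tag{C.4}$$
For (C.4), we bounded the minimum by one when $|\varphi(\mu_i)|\le y$, which implies $|\mu_i|\le y/c_K$, and by the exponential otherwise. The constants do not depend on $K$ or $\lambda$.

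*The selected level.* Let $c_1=\nu\{|u|\ge2T+4\}/5$ and $d_+=8k+\log^2n$. Put $d_-=c_1k$ if $k>\log^2n$, and $d_-=1$ otherwise. We claim that $d_-\le\hat d\le d_+$ outside a negligible event.

Outside a negligible event, all Laplace variables are smaller than $n^{-1/2}$ in absolute value. For $d>d_+$, (C.2) shows that the number of $S_i\ge t_d$ has mean at most $k+\alpha d\le d/6$. It reaches $d$ with probability at most $2^{-d}$. A union bound over $\mathcal G$ proves the upper claim.

For the lower claim, suppose that $k>\log^2n$. For large $m$, the number of $S_i\ge T+1$ has mean at least $4c_1k$. It is therefore at least $2c_1k$ outside a negligible event. Since $t_d\le t_1\to T$, the element of $\mathcal G$ in $(c_1k,2c_1k]$ then passes the test in Step 1.

Let $\mathcal G_0=\mathcal G\cap[d_-,d_+]$. Uniformly on $\mathcal G_0$, we have $|\log(d/k)|=O(\log\log n)$, and hence $nt_d^2=\log v+O(\log\log n)$. Therefore
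$$t_d=(1+o(1))t,\qquad b_d\le b_+:=\frac2{\sqrt n}+\frac{8K^3\lambda k}{n^2}\to0. \tag{C.5}$$

*The release succeeds.* Fix $d\in\mathcal G_0$. For $l\le1/a$,
$$W_l\le e^3V_d,\qquad V_d:=\sum_ie^{-|x_i|}1\{S_i>t_d\}.$$
By (C.2) and (C.3) with $y=t_d+b_d$,
$$EV_d\le\alpha d+Ckb_d\le C(db_d+\log^2n).$$
Here we used $\alpha\le b_d$ and the fact that either $k\le d/c_1$ or $k\le\log^2n$. Outside a negligible event, $V_d$ satisfies the same bound with a larger $C$, simultaneously for all $d\in\mathcal G_0$. Then, for $l\le 1/a$,
$$C_0\lambda a^2W_l\le C\left(\frac{\lambda K^2d}{n^2b_d}+\frac{\lambda K^2\log^2n}{n}\right)\le\frac CK+o(1)\le\frac\varepsilon4,$$
provided $K_0$ is large enough. Thus $r>1/a\ge\sqrt n/(2\log n)$, and failure of the coin is negligible by (3.1).

Let $d^*=\max\mathcal G_0$. When $\hat d\in\mathcal G_0$, a null with $S_i<t_{d^*}$ has $x_i<0$. The probability that any such null is rejected is at most $me^{1-n^5}$. The number of signals and remaining nulls is binomial with mean at most $k+\alpha d_+=o(n^2)$. Hence $\tilde Y\in\mathcal Y$ and $Y=\tilde Y$ outside a negligible event.

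*The risk.* It remains to count the errors of $\tilde Y$ on $\{\hat d\in\mathcal G_0\}$. The expected number of false rejections is at most
$$\alpha d_++me^{1-n^5}=o(k/\sqrt n).$$
Put $y_+=\max_{d\in\mathcal G_0}t_d+b_+$. By (3.1), given the data and $\hat d\in\mathcal G_0$, signal $i$ is missed with probability at most $\min\{1,e^{3-(S_i-y_+)/b_+}\}$. This bound does not depend on $\hat d$. By (C.4) and (C.5), the expected number of missed signals is at most
$$kG(y_+/c_K)+Ckb_+\le kG(t)+Ckt\big(e^{-K^2/8}+o(1)\big)+Ckb_+ .$$
Together with (2.1), this proves the theorem. □

## Appendix D: Proofs of Theorems 3.2 and 3.3

The rows are independent given $\mu$. We may therefore bound $I(X_j;Y\mid\mu)$ and $I(X_j;Y^\circ\mid\mu)$ from above by conditioning also on the other rows.

**Proof of Theorem 3.2.** By convexity of the Kullback–Leibler divergence, a $(\lambda,\varepsilon)$-Rényi private rule has $\mathcal L\le\varepsilon$. Passing to subsequences, we may assume that $k/n^2$ has a limit in $[0,\infty]$. All the lower bounds then follow from Theorem 2.1 and Corollary 2.1.

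For the upper bounds, we may assume that $\lambda\ge2$. If the limit of $k/n^2$ is positive, reject nothing. If it is zero, apply Theorem 3.1 with $K=K_0$. Finally, the condition in (3.2) says that $k=o(n^2t)$. When it holds, choose $K\to\infty$ so slowly that $K\le\log n$ and $K^3k=o(n^2t)$. Theorem 3.1 and (2.1) then give ABOS. □

**Proof of Theorem 3.3.** For sufficiency, apply Theorem 3.1 with budget $\varepsilon/2$ and order $\lambda=2+2\log(1/\delta)/\varepsilon\asymp\log n$. Let $K\to\infty$ so slowly that $K\le\log n$ and $K^3\lambda k=o(n^2t)$. The resulting rule is ABOS and $(\varepsilon,\delta)$-differentially private.

For the lower bounds, condition on $\mu$ and on all rows except $X_j$. If there are $N$ signals, then $Y^\circ$ takes at most $2^N$ values. Let $Q_x$ be its law given $X_j=x$, and let $\bar Q$ be the average of these laws. Privacy gives $Q_x(B)\le e^\varepsilon\bar Q(B)+\delta$ for all $B$. Applied to
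$$B_x=\{y:Q_x(y)>2e^\varepsilon\bar Q(y)\},$$
this yields $Q_x(B_x)\le2\delta$.

Hence the event $F=\{Y^\circ\in B_{X_j}\}$ has probability $\eta\le2\delta$. By Jensen's inequality, conditionally on $F$,
$$E\log\frac{Q_{X_j}(Y^\circ)}{\bar Q(Y^\circ)}\le\varepsilon+\log2+E\Big(1_F\log\frac1{\bar Q(Y^\circ)}\Big)\le\varepsilon+\log2+\eta\log\frac{2^N}\eta .$$
Averaging gives $\mathcal L^\circ\le\varepsilon_m:=\varepsilon+2+2\delta k$.

Put $w=k/(n^2\varepsilon_m)$, and recall that $\delta n^2\to0$. If $k=O(n^2)$, then $w\asymp k/n^2$. If $k/n^2\to\infty$, then $w\to\infty$. The remaining assertions follow from Theorem 2.1 and Corollary 2.1, applied along subsequences. □
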